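\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,indentfirst}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\Ih}{\mathcal I_h}
\newcommand{\D}{\mathcal D}
\allowdisplaybreaks
\begin{document}
\title{\bf Sharp a priori error estimates for stable generalized finite element discretization of parabolic interface control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a parabolic interface problem on a convex polygon or polyhedron with a box-constrained control acting on the interface. It is discretized by stable generalized finite elements, the backward Euler scheme and variational discretization. In two dimensions, Zhang, Zhao and Hou proved the order $\Delta t^{3/4}+h^{3/2}$ for the control, state and adjoint state, and observed $\Delta t+h^2$. We prove the observed order, with no logarithm and no coupling of $\Delta t$ and $h$. We assume a $C^3$ interface, a mesh that is uniform near it, and data that give a piecewise $H^2$ state. The desired state needs one time derivative and, on each side of the interface, slightly more than half a space derivative. On general quasi-uniform meshes the order is $\Delta t+h^2|\ln h|^{1/2}$. If the interface is only $C^2$ and the desired state is only $L^q$ in space, it is $\Delta t+h^{2-1/q}$, where $2\le q<\infty$, and $q\le6$ in three dimensions. Two-dimensional examples show that the three estimates are sharp, including the power of the logarithm.

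\medskip
\noindent{\bf Key words:} interface control, parabolic equation, stable generalized finite element method, trace error estimate, superconvergence
\end{abstract}

\section{\bf Introduction}
This paper determines the order of convergence of a numerical method for the control problem
\begin{equation}\label{cost}
\min_{u\in U_{ad}} J(y,u)=\frac12\int_0^T\!\!\int_\Omega (y-y_d)^2\,dx\,dt+\frac\alpha2\int_0^T\!\!\int_\Gamma u^2\,ds\,dt
\end{equation}
subject to
\begin{equation}\label{state}
\left\{\begin{array}{ll}
y_t-\nabla\cdot(\beta\nabla y)=f &\text{in }(\Omega\setminus\Gamma)\times(0,T),\\
{[y]_\Gamma=0},\quad [\beta\partial_{\mathbf n}y]_\Gamma=g+u &\text{on }\Gamma\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0&\text{in }\Omega.
\end{array}\right.
\end{equation}
Here $\alpha>0$, and $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex polygon or polyhedron. The interface $\Gamma$ is the $C^2$ boundary of a domain $\Omega^-$ with $\overline{\Omega^-}\subset\Omega$, and $\Omega^+=\Omega\setminus\overline{\Omega^-}$. The unit normal $\mathbf n$ points into $\Omega^+$, and $[v]_\Gamma=v^--v^+$. The coefficient $\beta$ equals a constant $\beta^\pm>0$ in $\Omega^\pm$. The controls range over
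\[
U_{ad}=\{u\in L^2(0,T;L^2(\Gamma)):\ u_a\le u\le u_b\ \text{a.e.}\},\qquad u_a\le u_b .
\]

Elliptic problems with a control on the interface have been discretized by $hp$ elements \cite{WW} and by an unfitted Nitsche method \cite{YWX}. Parabolic problems with a control on a lower dimensional manifold are analyzed in \cite{GY}. The work closest to ours is that of Zhang, Zhao and Hou \cite{ZZH}. They discretize \eqref{cost}--\eqref{state}, for $d=2$ and on uniform meshes, by the stable generalized finite element method (SGFEM) \cite{BB,ZZL}, the backward Euler scheme and variational discretization \cite{Hinze}. Their main result \cite[Theorem 4.3]{ZZH} bounds the sum $\mathcal E$ of the $L^2$ errors of the control, state and adjoint state by
\[
C\big(\Delta t^{3/4}+h^{3/2}+\Delta t^{1/2}h^{1/2}+\Delta t^{1/4}h\big),
\]
which is of the order $\Delta t^{3/4}+h^{3/2}$. Their computations show the order $\Delta t+h^2$.

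The loss comes from applying a trace inequality to the error of the adjoint state. The same difficulty is known in elliptic Neumann boundary control. There, second order up to a logarithm was proved by Apel, Pfefferer and R\"osch \cite{APR}. Pfefferer and Vexler \cite{PV} obtained $h^2|\ln h|$ for desired states in $H^1$, on convex polyhedra with edge angles below $2\pi/3$. For an elliptic problem with a control on a curve in $\mathbb R^3$, Leykekhman and Vexler \cite{LV} obtained $h^2(1+|\ln h|)^3$. These results concern standard elements and equations without a coefficient jump, and each contains a logarithm.

Our goal is to find the exact order of the scheme of \cite{ZZH}. The standing assumption on the data is \eqref{A} below. It contains $y_d\in H^1(0,T;L^2(\Omega))$ and yields a piecewise $H^2$ state. For quasi-uniform meshes and any time step, Theorem \ref{main} gives:
\begin{itemize}
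\item[(i)] $\mathcal E\le C(\Delta t+h^{2-1/q})$ if $y_d\in L^2(0,T;L^q(\Omega))$, $2\le q<\infty$, with $q\le 6$ if $d=3$;
\item[(ii)] $\mathcal E\le C(\Delta t+h^2|\ln h|^{1/2})$ if $\Gamma$ is $C^3$ and $y_d\in L^2(0,T;B^{1/2}_{2,1}(\Omega^\pm))$;
\item[(iii)] $\mathcal E\le C(\Delta t+h^2)$ if, in addition to the hypotheses of (ii), the mesh is uniform near $\Gamma$.
\end{itemize}
Estimate (i) improves both exponents of \cite{ZZH} without asking more of the desired state or the interface. Estimate (iii) is the observed order. For $d=2$ we show that none of the three can be improved. In particular, changing only the directions of diagonals in a square grid can make the factor $|\ln h|^{1/2}$ appear.

Several tools come from earlier work. Duality with the distance as a weight is used for trace errors in \cite{PV}. Strip estimates and Besov spaces of the type $B^s_{2,1}$ are used for flux errors by Melenk and Wohlmuth \cite{MW}. The cancellation on point-symmetric patches is the classical source of gradient superconvergence; see Brandts and K\v r\'\i\v zek \cite{BK}. We combine these with a logarithm-free weighted estimate for the enriched space. To remove the remaining logarithm, we use the cancellation inside a strip whose width depends on the data, and the weighted estimate outside it.

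Section 2 contains the optimality system and its regularity. Section 3 describes the scheme and its approximation properties. The error estimates are proved in Section 4, and the examples of Section 5 establish their sharpness.

\section{\bf Optimality system}
Put $V=H^1_0(\Omega)$, $\Omega_T=\Omega\times(0,T)$ and $\Gamma_T=\Gamma\times(0,T)$. We write $\|\cdot\|_G$ for the norm of $L^2(G)$ and omit $G$ if $G=\Omega$. The inner products on $\Omega$ and $\Gamma$ are $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle_\Gamma$, and
\[
a(v,w)=(\beta\nabla v,\nabla w),\qquad \|v\|_a^2=a(v,v).
\]
Let $A$ be the self-adjoint operator in $L^2(\Omega)$ defined by $a$ on $V$. The space $W^{k,q}_\pm$ consists of the functions that are $W^{k,q}$ on each of $\Omega^+$ and $\Omega^-$. For $q=2$ we write $H^k_\pm$, with norm $\|\cdot\|_{k,\pm}$. Second derivatives are taken on each side separately. We set
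\[
X=V\cap H^2_\pm,\qquad \mathcal G=L^2(0,T;H^{1/2}(\Gamma))\cap H^{1/4}(0,T;L^2(\Gamma)),\qquad
\mathcal B=(L^2(\Omega),H^1_\pm)_{1/2,1}.
\]
Thus $\mathcal B$ is the piecewise Besov space $B^{1/2}_{2,1}$. It contains all functions that are piecewise $H^s$ for some $s>1/2$. Throughout, we assume
\begin{equation}\label{A}
f\in L^2(\Omega_T),\qquad y_0\in X,\qquad y_d\in H^1(0,T;L^2(\Omega)),\qquad g,u_a,u_b\in\mathcal G,
\end{equation}
where $u_a\equiv-\infty$ and $u_b\equiv+\infty$ are also allowed. We call $q$ \emph{admissible} if $2\le q<\infty$ for $d=2$, or $2\le q\le6$ for $d=3$. Then $H^1_\pm\subset L^q(\Omega)$.

Let $b$ be the signed distance to $\Gamma$, positive in $\Omega^+$. Put $\delta=|b|$ and $\Omega_r=\{x\in\Omega:\delta(x)<r\}$. Fix $r_0>0$ with $\overline{\Omega_{4r_0}}\subset\Omega$ and $b\in C^2(\overline{\Omega_{4r_0}})$. Fix also $\chi_0\in C_c^\infty(\Omega_{2r_0})$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $\Omega_{r_0}$. Integration along the normals gives, for $v\in H^1(\Omega)$,
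\begin{align}
\|v\|_\Gamma^2+r^{-1}\|v\|_{\Omega_r}^2&\le C\|v\|\,\|v\|_{H^1(\Omega)} &&(r>0),\label{strip}\\
\|v\|_\Gamma^2&\le C\big(r^{-1}\|v\|^2_{\Omega_r}+r\|\nabla v\|_{\Omega_r}^2\big)&&(0<r\le r_0).\label{trace}
\end{align}

We need the following known elliptic regularity results.

\begin{lem}\label{ell}
Let $w\in V$ satisfy $a(w,v)=(F,v)+\langle G,v\rangle_\Gamma$ for all $v\in V$. Then, whenever the right-hand sides are finite,
\begin{align}
\|w\|_{2,\pm}&\le C\big(\|F\|+\|G\|_{H^{1/2}(\Gamma)}\big),\label{H2}\\
\|\chi_0w\|_{W^{2,q}_\pm}&\le C\|F\|_{L^q(\Omega)}\quad\text{if $G=0$ and $q$ is admissible},\label{W2q}\\
\|\chi_0w\|_{3,\pm}&\le C\|F\|_{1,\pm}\qquad\text{if $G=0$ and $\Gamma$ is $C^3$}.\label{H3}
\end{align}
\end{lem}
Estimates \eqref{H2} and \eqref{H3} are the local regularity theorem for transmission problems \cite[Theorem 4.20]{McL}, together with interior regularity and $H^2$ regularity on convex domains \cite{Gri}. Estimate \eqref{W2q} is the $L^q$ theory of transmission problems \cite[Section 6.5]{PS}, applied to $\chi_0w$ on a ball containing $\overline\Omega$. Indeed, $\chi_0w$ satisfies homogeneous interface conditions, and its right-hand side $\chi_0F-\beta(2\nabla\chi_0\cdot\nabla w+w\Delta\chi_0)$ is in $L^q$ by \eqref{H2}.

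Problem \eqref{cost}--\eqref{state} is strictly convex. Its unique solution $\overline u$, with state $\overline y$ and adjoint state $\overline p$, is characterized by the following system, in which $v\in V$ is arbitrary (see \cite[Lemma 2.3]{ZZH}):
\begin{align}
&(\overline y_t,v)+a(\overline y,v)=(f,v)+\langle g+\overline u,v\rangle_\Gamma,\qquad \overline y(0)=y_0,\label{os1}\\
&-(\overline p_t,v)+a(\overline p,v)=(\overline y-y_d,v),\qquad \overline p(T)=0,\label{os2}\\
&\langle\alpha\overline u+\overline p,u-\overline u\rangle_{\Gamma_T}\ge0\qquad\forall u\in U_{ad}.\label{os3}
\end{align}
The last condition means $\overline u=\min\{u_b,\max\{u_a,-\overline p/\alpha\}\}$ on $\Gamma_T$.

\begin{lem}\label{reg}
Under \eqref{A}, we have $\overline y\in L^2(0,T;X)\cap H^1(0,T;L^2(\Omega))$ and $\overline p\in L^2(0,T;X)\cap H^1(0,T;V)$.
\end{lem}
\begin{proof}
Since $\overline y-y_d\in L^2(\Omega_T)$, we have $\overline p\in H^1(\Omega_T)$. The trace of $\overline p$ therefore lies in $H^{1/2}(\Gamma_T)\subset\mathcal G$. The Slobodeckij form of the norms shows that $\mathcal G$ is closed under pointwise maxima and minima. Hence $G:=g+\overline u\in\mathcal G$.

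The part of $\overline y$ generated by $f$ and $y_0\in V$ belongs to $H^1(0,T;L^2(\Omega))$. Let $w$ be the part generated by $G$. Extend $G$ by zero, so that $G\in H^{1/4}(\mathbb R;L^2(\Gamma))$, and solve for $w$ on $\mathbb R$ with $w=0$ for $t<0$. Take the Fourier transform in time and test with $\widehat w(\tau)$. For $\Lambda^2=|\tau|\|\widehat w\|^2+\|\widehat w\|_a^2$, inequality \eqref{strip} gives
\[
\Lambda^2\le2\|\widehat G\|_\Gamma\|\widehat w\|_\Gamma\le C|\tau|^{-1/4}\|\widehat G\|_\Gamma\,\Lambda .
\]
Thus $|\tau|\|\widehat w\|\le C|\tau|^{1/4}\|\widehat G\|_\Gamma$, and $w_t\in L^2(\Omega_T)$. Now \eqref{H2}, applied at almost every time, shows $\overline y,\overline p\in L^2(0,T;X)$.

Finally, $F=\overline y-y_d\in H^1(0,T;L^2(\Omega))$. So $\overline p_t$ solves the backward equation with right-hand side $F_t$ and final value $-F(T)\in L^2(\Omega)$. The energy estimate gives $\overline p_t\in L^2(0,T;V)$.
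\end{proof}

\section{\bf The Discretization of the Optimal Control Problem}
Let $\mathcal T_h$ belong to a shape-regular, quasi-uniform family of triangulations of $\Omega$ by closed simplices, with largest diameter $h$. The meshes need not fit $\Gamma$. We assume that $h$ is sufficiently small and that all integrals are evaluated exactly. The constants $c,C>0$ are independent of $h$, of $\Delta t$ and of the way $\Gamma$ cuts the mesh. They may depend on $\Omega$, $\Gamma$, $\beta^\pm$, $\alpha$, $T$, $q$ and the mesh regularity.

\subsection{The stable generalized finite element method}
Let $\mathbf x_i$ be the nodes, $\phi_i$ the linear nodal basis functions and $\Ih$ the nodal interpolation operator. Let $I_{enr}$ index the vertices of the elements that meet $\Gamma$. With the one-sided distance $D=\max\{b,0\}$ of \cite{ZZL}, the space used in \cite{ZZH} is
\[
V_h=\operatorname{span}\{\phi_i:\mathbf x_i\notin\partial\Omega\}+\operatorname{span}\{\phi_i(D-\Ih D):i\in I_{enr}\}\subset V .
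\]
An element is called \emph{enriched} if at least one of its vertices has its index in $I_{enr}$. Enriched elements lie in $\{\delta\le2h\}$. On all other elements the functions of $V_h$ are affine. The Ritz projection $R_h:V\to V_h$ is given by $a(w-R_hw,v_h)=0$ for all $v_h\in V_h$.

The approximation result in \cite[Lemma 3.1]{ZZH}, taken from \cite{ZZL}, requires $\nabla w\in L^\infty(\Gamma)$. Our duality arguments need a local estimate without this condition. For $w\in X$, let $w_\pm$ be the Stein extensions \cite{Stein} of $w|_{\Omega^\pm}$ to $\mathbb R^d$, and put
\[
\D w=\sum_\pm\big(|\nabla w_\pm|+|\nabla^2w_\pm|\big).
\]
Stein's operator is bounded on all spaces $W^{k,q}$, so
\begin{equation}\label{ext}
\|\D w\|_{L^q(\Omega)}\le C\|w\|_{W^{2,q}_\pm},\qquad \|\D w\|_{H^1(\Omega)}\le C\|w\|_{3,\pm}.
\end{equation}
For an enriched element $K$, let $B_K$ be a ball of radius $2h$ centered at a point of $K$, chosen on $\Gamma$ if $K$ meets $\Gamma$. For the other elements let $B_K=K$. These sets have bounded overlap.

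\begin{lem}\label{app}
For every $w\in X$ there is $\Pi_hw\in V_h$, equal to $\Ih w$ outside the enriched elements, such that
\begin{equation}\label{local}
\|w-\Pi_hw\|_K+h\|\nabla(w-\Pi_hw)\|_K\le Ch^2\|\D w\|_{B_K}\qquad\forall K\in\mathcal T_h .
\end{equation}
\end{lem}
\begin{proof}
Put $v=w_+-w_-$, which vanishes on $\Gamma$. Near $\Gamma$ put $\nu=\nabla b$ and $\mu=\nu\cdot\nabla v$. Let $c_i$ be the mean value of $\mu$ on the ball $B(\mathbf x_i,h)$, and define
\[
\Pi_hw=\Ih w+\sum_{i\in I_{enr}}c_i\phi_i(D-\Ih D).
\]
If $K$ is not enriched, \eqref{local} is the usual interpolation estimate. Let $K$ be enriched, and write $B=B_K$ and $m=\|\D w\|_B$. The balls $B(\mathbf x_i,h)$ about the vertices of $K$ lie in $B$, so $h^{d/2}|c_i|\le Cm$.

If $K$ does not meet $\Gamma$, then $w\in H^2(K)$, and $D$ equals $0$ or $b$ on $K$. Hence $|D-\Ih D|+h|\nabla(D-\Ih D)|\le Ch^2$ on $K$, and \eqref{local} follows.

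Suppose that $K$ meets $\Gamma$, and let $c_K$ be the mean value of $\mu$ on $B$. Since $|\nabla\mu|\le C\D w$, Poincar\'e's inequality gives
\begin{equation}\label{ci}
\|\mu-c_K\|_B+h^{d/2}|c_i-c_K|\le Chm .
\end{equation}
The surface $\Gamma\cap B$ is a graph of small slope through the center of $B$. Therefore $\|\zeta\|_B\le Ch\|\nabla\zeta\|_B$ for every $\zeta\in H^1(B)$ that vanishes on it. This applies to the tangential gradient $\nabla v-\mu\nu$, and gives $\|\nabla v-\mu\nu\|_B\le Chm$. It also applies to $\psi=v-c_Kb$, whose gradient is $(\nabla v-\mu\nu)+(\mu-c_K)\nu$. Using $h^{d/2}|c_K|\le Cm$ for the second derivatives, we obtain
\[
\|\psi\|_B+h\|\nabla\psi\|_B+h^2\|\nabla^2\psi\|_B\le Ch^2m .
\]
The scaled Sobolev inequality then yields $h^{d/2}\|\psi\|_{L^\infty(B)}\le Ch^2m$.

Let $\widetilde\psi$ equal $\psi$ in $\Omega^+$ and zero elsewhere. It is continuous and belongs to $H^1(B)$. On $K$ we have $w=w_-+\widetilde\psi+c_KD$, and all vertices of $K$ are indexed by $I_{enr}$. Thus, on $K$,
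\[
w-\Pi_hw=(w_--\Ih w_-)+(\widetilde\psi-\Ih\widetilde\psi)+\sum_{\mathbf x_i\in K}(c_K-c_i)\phi_i(D-\Ih D).
\]
Each term satisfies the bound in \eqref{local}. For the first this is standard. For the second use the bounds on $\psi$, with the maximum norm bound for $\Ih\widetilde\psi$. For the third use \eqref{ci} and $|D-\Ih D|+h|\nabla(D-\Ih D)|\le Ch$.
\end{proof}

By C\'ea's lemma, \eqref{H2} and the Aubin--Nitsche argument,
\begin{equation}\label{ritz}
\begin{aligned}
\|w-R_hw\|+h\|w-R_hw\|_a&\le Ch^2\|w\|_{2,\pm}&&(w\in X),\\
\|w-R_hw\|&\le Ch\|\nabla w\|&&(w\in V).
\end{aligned}
\end{equation}

\subsection{Fully discrete approximation of the control problem}
Let $\Delta t=T/M$, $t_n=n\Delta t$ and $I_n=(t_{n-1},t_n]$. The discrete state $Y_h(u)$ takes the value $Y^n\in V_h$ on $I_n$, where $Y^0=R_hy_0$ and
\begin{equation}\label{dstate}
(Y^n-Y^{n-1},v_h)+\Delta t\,a(Y^n,v_h)=\int_{I_n}\big((f,v_h)+\langle g+u,v_h\rangle_\Gamma\big)dt\qquad\forall v_h\in V_h .
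\end{equation}
For $F\in L^2(\Omega_T)$, the discrete adjoint solution $\mathcal P_hF$ takes the value $P^{n-1}\in V_h$ on $I_n$, where $P^M=0$ and
\begin{equation}\label{dadj}
(P^{n-1}-P^n,v_h)+\Delta t\,a(P^{n-1},v_h)=\int_{I_n}(F,v_h)\,dt\qquad\forall v_h\in V_h .
\end{equation}
Summation by parts gives
\begin{equation}\label{dual}
(Y_h(u)-Y_h(u'),F)_{\Omega_T}=\langle u-u',\mathcal P_hF\rangle_{\Gamma_T}.
\end{equation}
Testing \eqref{dadj} with $P^{n-1}$, and then using \eqref{dual}, we find
\begin{equation}\label{stab}
\|\mathcal P_hF\|_{L^2(0,T;V)}\le C\|F\|_{\Omega_T},\qquad \|Y_h(u)-Y_h(u')\|_{\Omega_T}\le C\|u-u'\|_{\Gamma_T}.
\end{equation}
The discrete control $U_h$ minimizes $J(Y_h(u),u)$ over $U_{ad}$. With $Y_h=Y_h(U_h)$ and $P_h=\mathcal P_h(Y_h-y_d)$, it is characterized by
\begin{equation}\label{dvi}
\langle\alpha U_h+P_h,u-U_h\rangle_{\Gamma_T}\ge0\qquad\forall u\in U_{ad}.
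\end{equation}

The next lemma corresponds to \cite[Theorem 3.1]{ZZH}. We include a proof under our regularity assumptions. It uses the classical device of summing the error equation in time; cf.\ \cite{Baker}.

\begin{lem}\label{L2}
Under \eqref{A},
\[
\|\overline y-Y_h(\overline u)\|_{\Omega_T}+\|\overline p-\mathcal P_h(\overline y-y_d)\|_{\Omega_T}\le C(\Delta t+h^2),
\]
where $C$ depends also on the data.
\end{lem}
\begin{proof}
Let $Y^n$ solve \eqref{dstate} with $u=\overline u$, and let $m^n$ be the mean value of $\overline y$ over $I_n$. Put $\xi^n=R_hm^n-Y^n$ and $\Xi^n=\Delta t\sum_{j=1}^n\xi^j$. Integrate \eqref{os1} over $(0,t_n)$ and subtract the first $n$ equations \eqref{dstate}. This gives
\[
(\xi^n,v_h)+a(\Xi^n,v_h)=\big(R_hm^n-\overline y(t_n)+y_0-R_hy_0,v_h\big).
\]
Take $v_h=\Delta t\,\xi^n=\Xi^n-\Xi^{n-1}$ and sum over $n$. Since $\sum_na(\Xi^n,\Xi^n-\Xi^{n-1})\ge0$, we obtain from \eqref{ritz}
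\[
\Big(\Delta t\sum_n\|\xi^n\|^2\Big)^{1/2}\le C\big(\Delta t\|\overline y_t\|_{\Omega_T}+h^2\|\overline y\|_{L^2(0,T;X)}+h^2\|y_0\|_{2,\pm}\big).
\]
The same bound holds for $(\sum_n\int_{I_n}\|\overline y-R_hm^n\|^2dt)^{1/2}$. By Lemma \ref{reg}, this proves the estimate for the state. The estimate for the adjoint state follows by reversing time.
\end{proof}

\section{\bf Error Analysis of the Optimal Control Problem}
We first estimate the error of the Ritz projection on $\Gamma$. Then we show that the discrete adjoint solution is within $O(\Delta t+h^2)$ of the Ritz projection on $\Gamma_T$. The main theorem follows from these two results.

We use the weight
\[
\sigma=\max\{\delta,2h\}.
\]
It satisfies $|\nabla\sigma|\le1$, and its values are comparable on every set of diameter $O(h)$. It is constant on the enriched elements, so the enrichment causes no error in the superapproximation argument below (cf.\ \cite{NS}).

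\begin{lem}\label{duallem}
For $\varphi\in L^2(\Gamma)$, let $z\in V$ solve $a(z,v)=\langle\varphi,v\rangle_\Gamma$ for all $v\in V$, and let $z_h=R_hz$. Then
\begin{align}
\|\sigma^{1/2}\nabla(z-z_h)\|&\le Ch\|\varphi\|_\Gamma,\label{z1}\\
\|\nabla z_h\|_{\Omega_r}&\le Cr^{1/2}\|\varphi\|_\Gamma\qquad(r\ge h).\label{z2}
\end{align}
\end{lem}
\begin{proof}
\emph{Step 1: data in $H^{-1/2}(\Gamma)$.} For such data, $\|\nabla z\|\le C\|\varphi\|_{H^{-1/2}(\Gamma)}$, and $z$ is harmonic in $\Omega^\pm$. In $\Omega_{3r_0}$, apply the interior estimate for harmonic functions on a Whitney covering. Elsewhere, apply $H^2$ regularity on the convex domain $\Omega$ to $(1-\chi_0)z$. This gives
\begin{equation}\label{whit}
\|\delta\nabla^2z\|\le C\|\nabla z\|.
\end{equation}
Let $\widetilde z$ be the piecewise linear Scott--Zhang interpolant \cite{SZ} of $z$. Write
\[
e=z-z_h=\eta+\xi,\qquad \eta=z-\widetilde z,\qquad \xi=\widetilde z-z_h\in V_h .
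\]
If the patch $\widetilde K$ of an element $K$ has distance at least $h$ from $\Gamma$, then $\|\sigma\nabla\eta\|_K\le Ch\|\delta\nabla^2z\|_{\widetilde K}$. Otherwise $\sigma\le Ch$ on $K$, and $\|\sigma\nabla\eta\|_K\le Ch\|\nabla z\|_{\widetilde K}$. With \eqref{ritz} and \eqref{whit} we get
\begin{equation}\label{eta}
\|\sigma\nabla\eta\|+\|\eta\|+\|e\|+\|\xi\|\le Ch\|\nabla z\|.
\end{equation}

Define $\xi^*=\Ih(\sigma^2\xi)+4h^2(\xi-\Ih\xi)\in V_h$. On an enriched element, $\sigma^2=4h^2$ and hence $\xi^*=\sigma^2\xi$. On any other element $K$, the function $\xi$ is affine. There $\sigma^2\xi-\xi^*=\zeta-\Ih\zeta$, where $\zeta=(\sigma^2-\sigma_K^2)\xi$ and $\sigma_K=\min_K\sigma$. The inverse inequality gives $\|\nabla\zeta\|_{L^\infty(K)}\le C\sigma_K\|\xi\|_{L^\infty(K)}$, and $\Ih$ is stable in the Lipschitz seminorm. Therefore
\[
\|\sigma^{-1}\nabla(\sigma^2\xi-\xi^*)\|\le C\|\xi\|.
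\]
Since $a(e,\xi^*)=0$,
\begin{align*}
\|\beta^{1/2}\sigma\nabla e\|^2&=a(e,\sigma^2\eta)+a(e,\sigma^2\xi-\xi^*)-2(\beta\sigma\nabla e,e\nabla\sigma)\\
&\le C\|\sigma\nabla e\|\big(\|\sigma\nabla\eta\|+\|\eta\|+\|\xi\|+\|e\|\big).
\end{align*}
Together with \eqref{whit} and \eqref{eta}, this proves
\[
h^{-1}\|\sigma\nabla e\|+\|\delta\nabla^2z\|\le C\|\varphi\|_{H^{-1/2}(\Gamma)} .
\]

\emph{Step 2: interpolation.} By \eqref{H2} and \eqref{ritz},
\[
h^{-1}\|\nabla e\|+\|\nabla^2z\|\le C\|\varphi\|_{H^{1/2}(\Gamma)} .
\]
The maps $\varphi\mapsto\nabla e$ and $\varphi\mapsto\nabla^2z$ are linear, and $[H^{-1/2}(\Gamma),H^{1/2}(\Gamma)]_{1/2}=L^2(\Gamma)$. For every positive weight $\omega$ we have $[L^2(\omega^2dx),L^2(dx)]_{1/2}=L^2(\omega\,dx)$ with equal norms \cite[Theorem 5.5.3]{BL}. This yields \eqref{z1} and
\begin{equation}\label{half}
\|\delta^{1/2}\nabla^2z\|\le C\|\varphi\|_\Gamma .
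\end{equation}

\emph{Step 3: the strip estimate.} For $0<s<r_0$, let $\zeta=(\delta-s)\chi_0$. In $\{\delta>s\}$ we have $\Delta|\nabla z|^2=2|\nabla^2z|^2$, $0\le\zeta\le\delta$ and $|\Delta\zeta|\le C$. Green's formula and \eqref{half} give
\[
\int_{\{\delta=s\}}|\nabla z|^2=\int_{\{\delta>s\}}\big(2\zeta|\nabla^2z|^2-|\nabla z|^2\Delta\zeta\big)\le C\|\varphi\|_\Gamma^2 .
\]
Integration in $s$ shows $\|\nabla z\|_{\Omega_r}\le Cr^{1/2}\|\varphi\|_\Gamma$ for $r\le r_0$. For $r>r_0$ this follows from the energy estimate. Finally, \eqref{z1} implies $\|\nabla e\|\le Ch^{1/2}\|\varphi\|_\Gamma$, and \eqref{z2} follows.
\end{proof}

For an edge $E$ of the mesh, let $\omega_E$ be the union of the elements that contain $E$. We call the meshes \emph{uniform near $\Gamma$} if there is $r_1>0$, independent of $h$, with the following property: for every edge $E\subset\Omega_{r_1}$, the point reflection in the midpoint of $E$ permutes the elements of $\omega_E$. For $d=2$ this says that adjacent triangles form parallelograms, as in a square grid with parallel diagonals. For $d=3$ an example is the Kuhn triangulation of a cubic grid; see \cite{BK}. For such meshes we choose $r_0$ with $4r_0\le r_1$.

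\begin{thm}\label{ritztrace}
Let $F\in L^2(\Omega)$ and $w=A^{-1}F$.
\begin{itemize}
\item[\rm(i)] If $q$ is admissible and $F\in L^q(\Omega)$, then $\|w-R_hw\|_\Gamma\le Ch^{2-1/q}\|F\|_{L^q(\Omega)}$.
\item[\rm(ii)] If $\Gamma$ is $C^3$ and $F\in\mathcal B$, then $\|w-R_hw\|_\Gamma\le Ch^2|\ln h|^{1/2}\|F\|_{\mathcal B}$.
\item[\rm(iii)] If $\Gamma$ is $C^3$, $F\in\mathcal B$ and the meshes are uniform near $\Gamma$, then $\|w-R_hw\|_\Gamma\le Ch^2\|F\|_{\mathcal B}$.
\end{itemize}
\end{thm}
\begin{proof}
Let $\|\varphi\|_\Gamma=1$, take $z,z_h$ from Lemma \ref{duallem}, and put $e=z-z_h$. Write $w^0=\chi_0w$, $w^1=w-w^0$ and $\rho=w^0-\Pi_hw^0$. Galerkin orthogonality, used twice, gives
\[
\langle w-R_hw,\varphi\rangle_\Gamma=a(w-R_hw,e)=a(\rho,e)+a(w^1-\Ih w^1,e).
\]
The function $w^1$ lies in $H^2(\Omega)$, and $w^1-\Ih w^1$ vanishes on $\Omega_{r_0/2}$. By \eqref{z1}, the last term is at most $Ch^2\|F\|$. It remains to estimate $a(\rho,e)$. By \eqref{local} and \eqref{z1},
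\begin{equation}\label{basic}
|a(\rho,e)|\le C\|\sigma^{-1/2}\nabla\rho\|\,\|\sigma^{1/2}\nabla e\|\le Ch^2\|\sigma^{-1/2}\D w^0\| .
\end{equation}

\emph{Proof of} (i). Let $1/s=1/2-1/q$, so that $2<s\le\infty$. Then $\|\sigma^{-1/2}\|_{L^s(\Omega)}\le Ch^{1/s-1/2}=Ch^{-1/q}$. The claim follows from \eqref{basic}, H\"older's inequality, \eqref{ext} and \eqref{W2q}.

\emph{Proof of} (ii). We use a property of the space $(\cdot,\cdot)_{1/2,1}$; see \cite[Section 3.5]{BL}. If a bounded linear map $L:L^2(\Omega)\to L^2(\Gamma)$ satisfies $\|LF\|_\Gamma\le\kappa\|F\|^{1/2}\|F\|_{1,\pm}^{1/2}$ on $H^1_\pm$, then $\|LF\|_\Gamma\le C\kappa\|F\|_{\mathcal B}$ on $\mathcal B$. So in (ii) and (iii) we may assume $0\ne F\in H^1_\pm$ and replace $\|F\|_{\mathcal B}$ by
\[
\mathcal N=\|F\|^{1/2}\|F\|_{1,\pm}^{1/2}.
\]
By \eqref{strip}, \eqref{ext} and Lemma \ref{ell},
\begin{equation}\label{morrey}
\|\D w^0\|_{\Omega_r}\le Cr^{1/2}\mathcal N\qquad(r>0).
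\end{equation}
Let $j_0$ be the first integer with $2^{j_0}h\ge\operatorname{diam}\Omega$. Then
\[
\|\sigma^{-1/2}\D w^0\|^2\le C\sum_{j=1}^{j_0}(2^jh)^{-1}\|\D w^0\|^2_{\Omega_{2^jh}}\le C|\ln h|\,\mathcal N^2 ,
\]
and \eqref{basic} gives (ii).

\emph{Proof of} (iii). Choose the width $r=r_0\|F\|/\|F\|_{1,\pm}\le r_0$. Then
\begin{equation}\label{balance}
r^{-1/2}\|F\|+r^{1/2}\|F\|_{1,\pm}\le C\mathcal N .
\end{equation}
If $r\le h$, part (i) with $q=2$ gives the bound $Ch^{3/2}\|F\|\le Ch^2\mathcal N$. Assume $r>h$. From \eqref{local} and \eqref{morrey} we have
\begin{equation}\label{rho}
\|\rho\|+h\|\nabla\rho\|\le Ch^2\|F\|,\qquad
\|\rho\|_{\Omega_{5h}}+h\|\nabla\rho\|_{\Omega_{5h}}\le Ch^{5/2}\mathcal N .
\end{equation}
Let $\chi=\min\{1,\max\{0,2-\delta/r\}\}$. Thus $\chi=1$ on $\Omega_r$, $\chi=0$ outside $\Omega_{2r}$, and $|\nabla\chi|\le1/r$. Since $a(\chi\rho,z)=\langle\rho,\varphi\rangle_\Gamma$,
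\[
a(\rho,e)=a((1-\chi)\rho,e)+\langle\rho,\varphi\rangle_\Gamma-(\beta\rho\nabla\chi,\nabla z_h)-(\beta\chi\nabla\rho,\nabla z_h)=:J_1+J_2-J_3-J_4 .
\]
By \eqref{rho}, \eqref{trace} and Lemma \ref{duallem},
\begin{align*}
|J_1|&\le C\big(\|\nabla\rho\|+r^{-1}\|\rho\|\big)\,r^{-1/2}\|\sigma^{1/2}\nabla e\|\le Ch^2r^{-1/2}\|F\|,\\
|J_2|&\le C\big(h^{-1/2}\|\rho\|_{\Omega_h}+h^{1/2}\|\nabla\rho\|_{\Omega_h}\big)\le Ch^2\mathcal N,\\
|J_3|&\le Cr^{-1}\|\rho\|\,\|\nabla z_h\|_{\Omega_{2r}}\le Ch^2r^{-1/2}\|F\| .
\end{align*}
The contribution of the enriched elements to $J_4$ is at most
\begin{equation}\label{near}
C\|\nabla\rho\|_{\Omega_{5h}}\|\nabla z_h\|_{\Omega_{5h}}\le Ch^2\mathcal N .
\end{equation}

Let $\Omega^\circ$ be the union of the remaining elements. For an edge $E$ with end points $\mathbf x_i,\mathbf x_j$, $i<j$, put
\[
\mathbf q_E=\phi_i\nabla\phi_j-\phi_j\nabla\phi_i,\qquad z_E=z_h(\mathbf x_j)-z_h(\mathbf x_i).
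\]
On each element of $\Omega^\circ$ the function $z_h$ is affine, and $\sum_i\phi_i=1$ implies $\nabla z_h=\sum_Ez_E\mathbf q_E$. The rest of $J_4$ is therefore
\begin{equation}\label{edges}
\sum_Ez_E\int_{\omega_E\cap\Omega^\circ}\beta\chi\nabla\rho\cdot\mathbf q_E\,dx .
\end{equation}
If the term of $E$ is not zero, then $\omega_E$ meets $\Omega_{2r}$ and contains an element of $\Omega^\circ$. In that case
\begin{equation}\label{zE}
\omega_E\subset\Omega_{4r},\qquad |z_E|\,\|\mathbf q_E\|\le C\|\nabla z_h\|_{\omega_E}.
\end{equation}
The patches that also contain an enriched element lie in $\Omega_{5h}$. Their total contribution is bounded as in \eqref{near}.

Now let $\omega_E\subset\Omega^\circ\cap\Omega_{4r}$. This patch lies on one side of $\Gamma$. On it, $\beta$ is constant and $\rho=w^0_\pm-\Ih w^0_\pm$ with the sign of that side. The reflection in the midpoint $x_E$ of $E$ interchanges $\phi_i$ and $\phi_j$ on $\omega_E$, so $\mathbf q_E(2x_E-x)=\mathbf q_E(x)$. A quadratic polynomial $v$ is the sum of an affine function and a function that is even about $x_E$. Hence $v-\Ih v$ is even on $\omega_E$, its gradient is odd, and
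\[
\int_{\omega_E}\nabla(v-\Ih v)\cdot\mathbf q_E\,dx=0 .
\]
Apply the Bramble--Hilbert lemma on $B_E=B(x_E,h)$, and use $|\chi-\chi(x_E)|\le h/r$ on $\omega_E$. We obtain
\[
\Big|\int_{\omega_E}\beta\chi\nabla\rho\cdot\mathbf q_E\,dx\Big|\le Ch^2\big(|w^0_\pm|_{H^3(B_E)}+r^{-1}|w^0_\pm|_{H^2(B_E)}\big)\|\mathbf q_E\| .
\]
The balls $B_E$ have bounded overlap. By \eqref{zE}, Lemma \ref{ell} and \eqref{z2}, these edges contribute to \eqref{edges} at most
\[
Ch^2\big(\|F\|_{1,\pm}+r^{-1}\|F\|\big)\|\nabla z_h\|_{\Omega_{4r}}\le Ch^2\big(r^{1/2}\|F\|_{1,\pm}+r^{-1/2}\|F\|\big).
\]
In view of \eqref{balance}, we have shown $|a(\rho,e)|\le Ch^2\mathcal N$. This proves (iii).
\end{proof}

The next estimate needs no compatibility condition between $\overline y(T)$ and $y_d(T)$.

\begin{thm}\label{close}
Under \eqref{A},
\[
\|R_h\overline p-\mathcal P_h(\overline y-y_d)\|_{\Gamma_T}\le C(\Delta t+h^2)\|\overline y-y_d\|_{H^1(0,T;L^2(\Omega))}.
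\]
\end{thm}
\begin{proof}
Reverse time: put $w(t)=\overline p(T-t)$ and $F(t)=(\overline y-y_d)(T-t)$, and let $\mathcal M=\|F\|_{H^1(0,T;L^2(\Omega))}$. Then $w_t+Aw=F$ and $w(0)=0$. The discrete adjoint solution becomes a function $W$, equal to $W^n$ on $I_n$, with $W^0=0$ and
\[
(W^n-W^{n-1},v_h)+\Delta t\,a(W^n,v_h)=\int_{I_n}(F,v_h)\,dt\qquad\forall v_h\in V_h .
\]
We compare both $W$ and $R_hw$ with the semidiscrete solution $w_h(t)\in V_h$, defined by
\[
(\partial_tw_h,v_h)+a(w_h,v_h)=(F,v_h)\quad\forall v_h\in V_h,\qquad w_h(0)=0 .
\]

\emph{The error in time.} The derivative $\partial_tw_h$ solves the same equation with right-hand side $F_t$, and $\|\partial_tw_h(0)\|\le\|F(0)\|$. Hence $\|\partial_tw_h\|_{L^2(0,T;V)}\le C\mathcal M$. The differences $\eta^n=w_h(t_n)-W^n$ satisfy $\eta^0=0$ and
\[
(\eta^n-\eta^{n-1},v_h)+\Delta t\,a(\eta^n,v_h)=\int_{I_n}a(w_h(t_n)-w_h(t),v_h)\,dt .
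\]
Testing with $\eta^n$ and summing gives
\[
\Delta t\sum_n\|\eta^n\|_a^2\le\sum_n\int_{I_n}\|w_h(t_n)-w_h(t)\|_a^2\,dt\le C\Delta t^2\mathcal M^2 .
\]
Therefore $\|w_h-W\|_{\Gamma_T}\le C\|w_h-W\|_{L^2(0,T;V)}\le C\Delta t\,\mathcal M$.

\emph{The error in space.} Extend $F$ to a function in $H^1(0,\infty;L^2(\Omega))$ that vanishes for $t>2T$ and has norm at most $C\mathcal M$. Continue $w$ and $w_h$ as solutions for all $t>0$, and set $F,w,w_h$ equal to zero for $t<0$. One integration by parts shows that the Fourier transform in time satisfies
\[
\|\widehat F(\tau)\|\le C(1+|\tau|)^{-1}\mathcal M .
\]
Since $(i\tau+A)\widehat w=\widehat F$ and $A$ is self-adjoint, $\|A\widehat w\|\le\|\widehat F\|$. By \eqref{H2} and \eqref{ritz}, the function $\rho=R_h\widehat w-\widehat w$ satisfies $\|\rho\|\le Ch^2\|\widehat F\|$. For $\theta=R_h\widehat w-\widehat w_h$ we have
\[
i\tau(\theta,v_h)+a(\theta,v_h)=i\tau(\rho,v_h)\qquad\forall v_h\in V_h .
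\]
Test with $\theta$. For $\tau\neq0$ the imaginary part gives $\|\theta\|\le\|\rho\|$, and then the real part gives $\|\theta\|_a^2\le|\tau|\|\rho\|^2$. By \eqref{strip},
\[
\|\theta(\tau)\|_\Gamma^2\le C|\tau|^{1/2}\|\rho\|^2\le Ch^4(1+|\tau|)^{-3/2}\mathcal M^2 .
\]
The right-hand side is integrable in $\tau$. Plancherel's theorem yields $\|R_hw-w_h\|_{\Gamma_T}\le Ch^2\mathcal M$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Assume \eqref{A}. Let $(\overline u,\overline y,\overline p)$ solve \eqref{os1}--\eqref{os3}, and let $(U_h,Y_h,P_h)$ be the discrete solution of Section 3 on quasi-uniform meshes. Put
\[
\mathcal E=\sqrt\alpha\,\|\overline u-U_h\|_{\Gamma_T}+\|\overline y-Y_h\|_{\Omega_T}+\|\overline p-P_h\|_{\Omega_T}.
\]
The following estimates hold for all sufficiently small $h$ and all $\Delta t=T/M$, with $C$ depending also on the data.
\begin{itemize}
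\item[\rm(i)] If $\Gamma$ is $C^2$ and $y_d\in L^2(0,T;L^q(\Omega))$, where $2\le q<\infty$, and $q\le6$ if $d=3$, then
\[\mathcal E\le C\big(\Delta t+h^{2-1/q}\big).\]
\item[\rm(ii)] If $\Gamma$ is $C^3$ and $y_d\in L^2(0,T;\mathcal B)$, then
\[\mathcal E\le C\big(\Delta t+h^2|\ln h|^{1/2}\big).\]
\item[\rm(iii)] If $\Gamma$ is $C^3$, $y_d\in L^2(0,T;\mathcal B)$ and the meshes are uniform near $\Gamma$, then
\[\mathcal E\le C\big(\Delta t+h^2\big).\]
\end{itemize}
\end{thm}
\begin{proof}
We begin with the usual argument for variational discretization \cite{Hinze,ZZH}. Put $\widetilde Y=Y_h(\overline u)$ and $\widetilde P=\mathcal P_h(\overline y-y_d)$. Add \eqref{os3} with $u=U_h$ and \eqref{dvi} with $u=\overline u$, and use \eqref{dual}:
\begin{align*}
\alpha\|\overline u-U_h\|^2_{\Gamma_T}&\le\langle\widetilde P-\overline p,\overline u-U_h\rangle_{\Gamma_T}+(Y_h-\overline y,\widetilde Y-Y_h)_{\Omega_T}\\
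&\le\frac1{2\alpha}\|\overline p-\widetilde P\|^2_{\Gamma_T}+\frac\alpha2\|\overline u-U_h\|_{\Gamma_T}^2+\frac12\|\overline y-\widetilde Y\|^2_{\Omega_T}-\frac12\|\overline y-Y_h\|^2_{\Omega_T}.
\end{align*}
By \eqref{stab}, $\|\widetilde P-P_h\|_{L^2(0,T;V)}\le C\|\overline y-Y_h\|_{\Omega_T}$. Lemma \ref{L2} and Theorem \ref{close} now give
\begin{equation}\label{upper}
\mathcal E\le C\big(\Delta t+h^2+\|\overline p-R_h\overline p\|_{\Gamma_T}\big).
\end{equation}
For almost every $t$ we have $A\overline p=\overline y+\overline p_t-y_d$. By Lemma \ref{reg}, $\overline y+\overline p_t\in L^2(0,T;V)$, and $V$ is embedded in $L^q(\Omega)$ and in $\mathcal B$. So $A\overline p\in L^2(0,T;L^q(\Omega))$ in case (i), and $A\overline p\in L^2(0,T;\mathcal B)$ in cases (ii) and (iii). Apply Theorem \ref{ritztrace} to $\overline p(t)$, integrate in time, and insert the result in \eqref{upper}.
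\end{proof}

\begin{rem}\rm
The regularity needed in \cite{ZZH} is derived, for smooth $\partial\Omega$, from the hypotheses of \cite[Lemma 2.5]{ZZH}, with some $q\in(2,3)$. Those hypotheses on $f$, $g$ and $y_d$ imply ours in case (i) with the same $q$, and \cite[Theorem 3.1]{ZZH} also requires a piecewise $H^2$ initial value. Case (iii) applies, for instance, to a smooth interface and a piecewise constant desired state, as in \cite[Example 3]{ZZH}.
\end{rem}

\section{\bf Examples}
The following examples are analytical. They prove that Theorem \ref{main} is sharp for $d=2$. In all of them $\Omega=(-1,1)^2$, $\Gamma=\{|x|=1/2\}$, the constants $\beta^\pm,\alpha,T>0$ are arbitrary, and there are no control constraints. We use polar coordinates $(\varrho,\vartheta)$.

Given $F\in L^2(\Omega)$, let $w=A^{-1}F$ and choose
\begin{equation}\label{data}
f=0,\qquad y_0=0,\qquad g=\alpha^{-1}(T-t)w|_\Gamma,\qquad y_d=-w-(T-t)F .
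\end{equation}
These data satisfy \eqref{A}. The solution of \eqref{os1}--\eqref{os3} is $\overline u=-g$, $\overline y=0$, $\overline p=(T-t)w$.

\begin{lem}\label{lower}
Suppose that $w|_\Gamma\not\equiv0$. For the data \eqref{data} there are constants $c,C>0$, depending also on $F$, such that for every time step
\[
\|\overline u-U_h\|_{\Gamma_T}\ge c\,\Delta t,\qquad \|\overline u-U_h\|_{\Gamma_T}\ge c\|w-R_hw\|_\Gamma-Ch^2 .
\]
\end{lem}
\begin{proof}
The function $U_h=-P_h/\alpha$ is constant in time on each $I_n$, while $\overline u$ is affine in time with slope $w/\alpha$. This gives the first inequality. Next, $\overline p-P_h=-\alpha(\overline u-U_h)$ on $\Gamma_T$. With $\widetilde P=\mathcal P_h(\overline y-y_d)$ we thus have
\[
\|\overline p-R_h\overline p\|_{\Gamma_T}\le\alpha\|\overline u-U_h\|_{\Gamma_T}+\|P_h-\widetilde P\|_{\Gamma_T}+\|\widetilde P-R_h\overline p\|_{\Gamma_T}.
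\]
By \eqref{stab}, Lemma \ref{L2} and Theorem \ref{close}, the right-hand side is at most $C(\|\overline u-U_h\|_{\Gamma_T}+\Delta t+h^2)$. The left-hand side equals $(T^3/3)^{1/2}\|w-R_hw\|_\Gamma$. The term $\Delta t$ is absorbed by the first inequality.
\end{proof}

\noindent{\bf Example 1 (the order $\Delta t+h^2$).} \emph{For $F=1$, the data \eqref{data} satisfy $y_d\in L^2(0,T;\mathcal B)$, and $\mathcal E\ge c(\Delta t+h^2)$ on every quasi-uniform family of meshes.}

\begin{proof}
We have $y_d\in L^2(0,T;H^1(\Omega))$. The strong maximum principle gives $w>0$ in $\Omega$, so Lemma \ref{lower} yields $\mathcal E\ge c\Delta t$. In $\{|x|\le1/4\}$ the function $w$ is smooth and $\Delta w=-1/\beta^-$. By Taylor's formula, its $L^2(K)$ distance from the affine functions is at least $ch^2|K|^{1/2}$ on every element $K$ in this disc. These elements are not enriched. Hence $\|\overline p-P_h\|_{\Omega_T}\ge ch^2$.
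\end{proof}

\noindent{\bf Example 2 (the exponent $2-1/q$).} \emph{Let $2\le q<\infty$ and $0<\epsilon\le1/q$. Fix any quasi-uniform sequence of meshes with $h\to0$; uniform meshes are allowed. There is $F\in L^q(\Omega)$ such that, for the data \eqref{data} and any choice of time steps,}
\[
\limsup_{h\to0}\,h^{-(2-1/q+\epsilon)}\|\overline u-U_h\|_{\Gamma_T}=\infty .
\]

\begin{proof}
Let $n=\lceil1/h\rceil$. Divide the annulus $|\varrho-1/2|<h$ into the sectors $j<n\vartheta/(2\pi)<j+1$, $0\le j<n$. The restriction of $V_h$ to a sector has dimension at most $L$, with $L$ independent of $h$. Fix $L^2$-orthonormal functions $\psi_0,\dots,\psi_L\in C_c^\infty(0,1)$, and $\eta\in C_c^\infty(-1,1)$ equal to one near zero. For each $j$ there is a unit vector $(c_{jl})_l\in\mathbb R^{L+1}$ such that
\[
v_j=\eta\Big(\frac{\varrho-1/2}h\Big)\sum_{l=0}^Lc_{jl}\,\psi_l\Big(\frac{n\vartheta}{2\pi}-j\Big)
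\]
is $a$-orthogonal to $V_h$, because this imposes at most $L$ linear conditions. The sum $v=\sum_jv_j$ satisfies $R_hv=0$, $\|v\|_\Gamma^2=\pi$ and $\partial_{\mathbf n}v=0$ on $\Gamma$. Therefore $Av=-\beta\Delta v$ and $\|Av\|_{L^q(\Omega)}\le Ch^{-2+1/q}$.

It follows that the operator $F\mapsto(A^{-1}F-R_hA^{-1}F)|_\Gamma$ from $L^q(\Omega)$ to $L^2(\Gamma)$ has norm at least $ch^{2-1/q}$. By the Banach--Steinhaus theorem, $h^{-(2-1/q+\epsilon)}\|w-R_hw\|_\Gamma$ is unbounded for all $F$ in a dense subset of $L^q(\Omega)$. The condition $w|_\Gamma\not\equiv0$ defines a nonempty open set of right-hand sides. Choose $F$ in both sets and apply Lemma \ref{lower}.
\end{proof}

For maximum norm errors of linear elements, a logarithm is known to be necessary \cite{Hav}. The last example shows that half a power of the logarithm is necessary here.

\medskip
\noindent{\bf Example 3 (the factor $|\ln h|^{1/2}$).} \emph{Take the data \eqref{data} with $F=1$. For every sufficiently large $N$, the squares of the $N\times N$ grid of $\Omega$ can each be cut by one diagonal in such a way that, for every time step,}
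\[
\|\overline u-U_h\|_{\Gamma_T}\ge c\big(\Delta t+h^2|\ln h|^{1/2}\big).
\]

\begin{proof}
The squares have side $\ell=2/N$, and $h=\sqrt2\,\ell$. By Lemma \ref{lower}, it suffices to find diagonals for which $\|w-R_hw\|_\Gamma\ge ch^2|\ln h|^{1/2}$.

\emph{Step 1: changing diagonals.} Let $\mathcal Q$ be the set of closed squares contained in $\{x\in\Omega^-:\delta(x)>2h\}$. They contain no enriched element. Fix the diagonals of all other squares. For $Q\in\mathcal Q$, $v_h\in V_h$ and either diagonal, $\int_Q|\nabla v_h|^2$ is half the sum of the squared differences of $v_h$ along the four sides. Consequently, for given $\varphi$, the nodal values of the function $z_h$ in Lemma \ref{duallem} do not depend on the diagonals chosen in $\mathcal Q$.

For a square $Q$ with lower left corner $(x_1,x_2)$, put
\[
\square_Qv=v(x_1,x_2)+v(x_1+\ell,x_2+\ell)-v(x_1+\ell,x_2)-v(x_1,x_2+\ell).
\]
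The values of $\int_Qz_h$ for the two diagonals differ by $\ell^2|\square_Qz_h|/6$. Define one mesh by choosing in every $Q\in\mathcal Q$ a diagonal with the larger value, and a second mesh by choosing the other diagonals. Let $R_h'$ and $R_h''$ be their Ritz projections. On either mesh,
\[
\langle R_hw,\varphi\rangle_\Gamma=a(R_hw,z)=a(w,z_h)=(1,z_h).
\]
Therefore
\begin{equation}\label{flip}
\langle R_h'w-R_h''w,\varphi\rangle_\Gamma=\frac{\ell^2}6\sum_{Q\in\mathcal Q}|\square_Qz_h| .
\end{equation}

\emph{Step 2: a lacunary dual solution.} Let $n_j=4^j$, and let $m$ be the largest integer with $n_m\le h^{-1/2}$. Then $m\ge c|\ln h|$. Define
\[
z=\sum_{j=1}^mn_j^{-1}(2\varrho)^{n_j}\cos n_j\vartheta\ \text{ in }\Omega^-,\qquad
z^*=\sum_{j=1}^mn_j^{-1}(2\varrho)^{-n_j}\cos n_j\vartheta\ \text{ in }\Omega^+ .
\]
In $\Omega^+$ put $z=\chi_0z^*+\widetilde z$, where $\widetilde z\in H^1_0(\Omega^+)$ solves $\Delta\widetilde z=-\Delta(\chi_0z^*)$. This right-hand side vanishes in $\Omega_{r_0}$ and is bounded independently of $m$, so $\|\widetilde z\|_{H^2(\Omega^+)}\le C$. The function $z\in V$ is harmonic in $\Omega^\pm$. It solves the problem of Lemma \ref{duallem} with
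\[
\varphi=[\beta\partial_{\mathbf n}z]_\Gamma=2(\beta^-+\beta^+)\sum_{j=1}^m\cos n_j\vartheta-\beta^+\partial_{\mathbf n}\widetilde z .
\]
Hence
\begin{equation}\label{phi}
\|\varphi\|_\Gamma\le Cm^{1/2},\qquad \|z\|_{2,\pm}\le C\|\varphi\|_{H^{1/2}(\Gamma)}\le Cn_m^{1/2}.
\end{equation}

Fix a nonzero $\eta\in C_c^\infty(1,2)$ with $0\le\eta\le1$, and set
\[
\psi=-\sum_{j=1}^m\eta\big(n_j(1-2\varrho)\big)\sin\big((n_j-2)\vartheta\big).
\]
The terms have disjoint supports in $\{1/4<\varrho<1/2\}$. So $|\psi|\le1$ and $|\nabla\psi|\le Cn_m$. The support of $\psi$ has distance at least $h^{1/2}/2$ from $\Gamma$. In $\Omega^-$,
\[
\partial_1\partial_2z=-4\sum_{j=1}^m(n_j-1)(2\varrho)^{n_j-2}\sin\big((n_j-2)\vartheta\big).
\]
On the support of the $j$th term of $\psi$ we have $(2\varrho)^{n_j-2}\ge(1-2/n_j)^{n_j}\ge1/16$. Orthogonality in $\vartheta$ thus gives
\begin{equation}\label{big}
\int_{\Omega^-}\psi\,\partial_1\partial_2z\,dx=4\pi\sum_{j=1}^m(n_j-1)\int_0^{1/2}\eta\big(n_j(1-2\varrho)\big)(2\varrho)^{n_j-2}\varrho\,d\varrho\ge cm .
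\end{equation}

\emph{Step 3: passage to $z_h$.} Let $\psi_Q$ be the value of $\psi$ at the center of $Q$. For small $h$, all squares that meet the support of $\psi$, and all their neighbors, belong to $\mathcal Q$. Since $\square_Qz=\int_Q\partial_1\partial_2z$,
\[
\Big|\sum_{Q\in\mathcal Q}\psi_Q\square_Qz-\int_{\Omega^-}\psi\,\partial_1\partial_2z\,dx\Big|\le Chn_m\|z\|_{2,\pm}.
\]
Let $v=z_h-\Ih z$ on either mesh. The quantity $\square_Qv$ is the difference of $v$ along the upper side of $Q$ minus its difference along the lower side. The values $\psi_Q$ on adjacent squares differ by at most $Chn_m$. Summation by parts in the $x_2$ direction, followed by \eqref{ritz} and the usual interpolation estimate, gives
\[
\Big|\sum_{Q\in\mathcal Q}\psi_Q\square_Qv\Big|\le Cn_m\sum_{Q\in\mathcal Q}\|\nabla v\|_{L^1(Q)}\le Chn_m\|z\|_{2,\pm}.
\]
By \eqref{phi}, $hn_m\|z\|_{2,\pm}\le Ch^{1/4}$. With \eqref{big} we conclude that
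\[
\sum_{Q\in\mathcal Q}|\square_Qz_h|\ge\sum_{Q\in\mathcal Q}\psi_Q\square_Qz_h\ge cm-Ch^{1/4}.
\]
Now \eqref{flip} and \eqref{phi} show $\|R_h'w-R_h''w\|_\Gamma\ge ch^2m^{1/2}$ for small $h$. By the triangle inequality, one of the two meshes satisfies $\|w-R_hw\|_\Gamma\ge ch^2|\ln h|^{1/2}$.
\end{proof}

\section{\bf Conclusion}
Under \eqref{A}, the scheme of \cite{ZZH} is of first order in time, and its order in space is governed by the Ritz error of the adjoint state on the interface. For a $C^3$ interface and $y_d\in L^2(0,T;\mathcal B)$, the spatial order is $h^2$ on meshes that are uniform near the interface, and $h^2|\ln h|^{1/2}$ on general quasi-uniform meshes. For a $C^2$ interface and $y_d\in L^2(0,T;L^q(\Omega))$ with admissible $q$, it is $h^{2-1/q}$. The upper bounds hold in two and three dimensions, and they are sharp in two. We have not treated quadrature errors, interfaces that meet $\partial\Omega$, or the dependence of the constants on $\beta^+/\beta^-$.

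\end{document}
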